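# Probability Navigation Functions under Anisotropic Uncertainty: Two Eigenvalues Decide

Claude

*Autonomous unpublished manuscript*

## Abstract

A Probability Navigation Function (PNF) steers a ball-shaped robot among ball-shaped obstacles whose positions have Gaussian errors. Its original construction replaces every covariance by a multiple of the identity. We ask when the true covariances can be kept without creating local minima.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of a positive definite robot–obstacle covariance. Assume that the forbidden regions are disjoint and lie inside the workspace, and that the permitted collision probability for each obstacle is at most $1/2$. We prove that if $\lambda_2\le2\lambda_1$ for every obstacle, then for every target and every sufficiently large tuning exponent, the target is the only local minimum and attracts almost every initial point. The radii and the other $n-2$ eigenvalues are unrestricted.

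The constant $2$ is optimal for every radius: if $\lambda_2>2\lambda_1$, every sufficiently small permitted probability produces a trap for some target. In that case convergence still holds for targets outside the forbidden regions dilated by $\lambda_2/\lambda_1-1$, and this factor is also optimal. The main step is a curvature inequality for the level sets of the Gaussian measure of a shifted ball.

## 1 Introduction

Navigation functions reduce motion planning to gradient descent. Koditschek and Rimon [8] constructed them for spherical obstacles with known positions. Hacohen, Shoval and Shvalb [7] treated uncertain positions by building the obstacle functions from the convolution of a ball with a Gaussian density. To obtain spherical level sets, they replace each covariance by its largest eigenvalue times the identity, and they leave general Gaussians for future work. When the error is concentrated along one direction, this replacement can discard much of the free space.

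Non-spherical obstacles have been studied in the deterministic setting. Filippidis and Kyriakopoulos [5, 6] showed that the Koditschek–Rimon construction is governed by the position of the target relative to the centers of curvature of the obstacles. One sufficiently curved principal direction is enough to exclude a minimum. Paternain, Koditschek and Ribeiro [13] gave checkable conditions for strongly convex obstacles. For an ellipsoid with matrix $\Sigma^{-1}$ and the usual attractive term, their condition is $\lambda_n/\lambda_1<1+d/a$, where $a$ is the longest semi-axis and $d$ is the distance from the center to the target. Another approach is to modify the gradient dynamics [9].

These results leave the uncertain problem open, because the region forbidden by a collision probability is in general not an ellipsoid. Its boundary is a level set of a generalized noncentral chi-square distribution function. For a point obstacle in the plane the limiting contours are ellipses, and an ellipse contains its evolute exactly when its squared axis ratio is at most $2$. This suggests a constant, but says nothing about obstacles of positive size. Section 5 shows that arbitrarily small noise can make a disc trap the robot.

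On the probabilistic side, Prékopa's theorem [14] shows that the forbidden region is convex, but gives no positive lower bound on its curvature. Palombi and Toti [12] and Mukerjee and Ong [11] proved moment inequalities for a *centered* Gaussian restricted to a ball. Here a bound is needed for every position of the mean.

This paper proves such a bound and uses it to determine which covariances the PNF tolerates. To our knowledge, neither the curvature inequality (Proposition 3) nor the resulting criterion has appeared before. The passage from curvature to critical points follows the ideas of [5, 6, 8], and we include a short proof of it.

### 1.1 Problem formulation

Let $n\ge2$ and let $q\in\mathbb R^n$ be the estimated position of the robot. Obstacle $i\in\{1,\dots,N\}$ has estimated center $q_i$. Let $R_i>0$ be the sum of its radius and the robot's radius, and let the relative position error be $\zeta_i\sim\mathcal N(0,\Sigma_i)$ with $\Sigma_i\succ0$. The collision probability and the *forbidden region* are

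$$p_i(q)=\Pr(|q-q_i+\zeta_i|\le R_i),\qquad K_i=\{p_i\ge\delta_i\},$$

where $0<\delta_i<p_i(q_i)$. The level $\delta_i$ plays the role of $p_{\Delta_i}$ in [7], and we take it directly as the design parameter. It bounds the probability of collision with obstacle $i$ at each configuration, not along a whole path.

> ***For which covariances does the PNF built from the exact collision probabilities lead the robot to every target, once its tuning exponent is large enough?***

For disjoint forbidden regions, the guarantee holds at all levels $\delta_i\le1/2$ exactly when the two smallest eigenvalues of each $\Sigma_i$ are within a factor of two. The precise statement is the Theorem in Section 4.

## 2 The collision probability for a general covariance

In this section we consider one obstacle, centered at the origin, with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $0<\lambda_1\le\dots\le\lambda_n$. Put

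$$Y\sim\mathcal N(x,\Sigma),\qquad Q=|Y|^2/2,\qquad r=R^2/2,\qquad D=r-Q.$$

Let $F$ and $f$ be the distribution function and the density of $Q$. Then $p(x)=F(r)$ is positive and analytic, and we set $V=-\log p$. A star, as in $\mathbb E_*$, denotes conditioning on the collision event $|Y|\le R$.

We use three standard facts.

**(P)** Marginals of log-concave functions are log-concave [14]. The set $\{(y,t):|y|^2\le2t\}$ is convex, so $t\mapsto\int_{|y|^2\le2t}h(y)\,dy$ is log-concave whenever $h$ is.

**(BL)** Let $e^{-W}$ be a probability density on a convex set, with $\nabla^2W\succeq S^{-1}$ for a constant matrix $S\succ0$. Then $\operatorname{Var}h\le\mathbb E[\nabla h^TS\nabla h]$ for smooth $h\in L^2$ [3].

**(H)** Let $e^{-W}$ be a probability density on $\mathbb R^l$, with $W$ smooth and uniformly convex. For smooth $h\in L^2$,

$$\operatorname{Var}h=\sup_{\xi=\nabla\phi,\ \phi\in C_c^\infty}\mathbb E\Big[2\nabla h\cdot\xi-\xi^T\nabla^2W\xi-\sum_j|\nabla\xi_j|^2\Big].$$

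Indeed, with $\mathcal L=\Delta-\nabla W\cdot\nabla$, integration by parts turns the expectation into $\operatorname{Var}h-\mathbb E(h-\mathbb Eh+\mathcal L\phi)^2$. The functions $\mathcal L\phi$ are dense among the mean-zero functions in $L^2$; see [4].

### 2.1 The gradient

Let $\mathcal E,\mathcal E'$ be standard exponential variables, independent of each other and of $Q$. For $a,b>0$, write $F_a,f_a$ for the distribution function and density of $Q+a\mathcal E$, and $F_{a,b},f_{a,b}$ for those of $Q+a\mathcal E+b\mathcal E'$. An omitted argument is $r$. Direct integration gives

$$F-F_a=af_a=F\,\mathbb E_*e^{-D/a},\qquad (b-a)f_{a,b}=bf_b-af_a. \tag{1}$$

Put $s_j=x_j^2/2$, and let $G_c$ denote a gamma variable of shape $c$ and scale $1$. The Poisson representation of the noncentral chi-square law is

$$Y_j^2/2\overset{d}{=}\lambda_jG_{1/2+M_j},\qquad M_j\sim\operatorname{Poisson}(s_j/\lambda_j). \tag{2}$$

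Increasing $M_j$ by one adds an independent $\lambda_j\mathcal E$. Differentiating the Poisson weights therefore gives

$$\partial_{s_j}F=\frac{F_{\lambda_j}-F}{\lambda_j},\qquad \partial_{s_j}F_a=\frac{F_{a,\lambda_j}-F_a}{\lambda_j}. \tag{3}$$

Combining this with (1),

$$\partial_{x_j}V=w_jx_j,\qquad w_j:=\frac{f_{\lambda_j}}F=\frac{\mathbb E_*e^{-D/\lambda_j}}{\lambda_j}\in\Big(0,\frac1{\lambda_j}\Big). \tag{4}$$

In particular, $p$ is even in each coordinate and decreasing in each $|x_j|$, and its only critical point is the origin.

Write $\rho_j=1/w_j$, so that $\rho_j>\lambda_j$. These numbers depend on $x$. Our first estimate says that, where the risk is at most one half, none of them is much smaller than $\rho_1$.

**Proposition 1.** *If $p(x)\le1/2$, then for every $j$,*

$$\rho_1-\lambda_1\le\tfrac{16}9(\rho_j-\lambda_1).$$

**Proof.** The variable $Q+\lambda_1\mathcal E$ is half the squared norm of a Gaussian vector in $\mathbb R^{n+2}$, obtained by appending two centered coordinates of variance $\lambda_1$. Its distribution function satisfies $F_{\lambda_1}\le F\le1/2$. Lemma 4 in the Appendix, applied to this vector, gives $f_{\lambda_1,\lambda_j}\le\frac{16}9f_{\lambda_1}$. By (1),

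$$\frac{\rho_1}{\rho_j}=\frac{f_{\lambda_j}}{f_{\lambda_1}}
=\frac{\lambda_1}{\lambda_j}+\Big(1-\frac{\lambda_1}{\lambda_j}\Big)\frac{f_{\lambda_1,\lambda_j}}{f_{\lambda_1}}
\le1+\frac79\Big(1-\frac{\lambda_1}{\lambda_j}\Big)
\le1+\frac79\Big(1-\frac{\lambda_1}{\rho_j}\Big).$$

Multiply by $\rho_j$ and subtract $\lambda_1$. ∎

### 2.2 The Hessian

We bound the Hessian from below by splitting off an isotropic part of the noise. Variational formulas for the second derivative of a marginal are due to Ball, Barthe and Naor [2]. Estimating the last term of (H) by a Poincaré inequality, rather than discarding it, is an idea used in [4].

**Proposition 2.** *Let $2\le m\le n$ and $\kappa=\lambda_m/\lambda_1$. For every $x$ and every $\tau\in\operatorname{span}(e_1,\dots,e_m)$,*

$$\tau^T\nabla^2V(x)\tau\ge\frac{|\tau|^2}{L},\qquad L=\lambda_m+\frac{(\kappa+1)^2}{4\kappa}(\rho_1-\lambda_1). \tag{5}$$

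**Proof.** Rescale so that $\lambda_1=1$. Put $w=w_1$, $\eta=\kappa-1$, and $\eta_j=\lambda_j-1$ for $j\le m$.

*Splitting the noise.* Let $Z\in\mathbb R^m$ have independent coordinates $Z_j\sim\mathcal N(x_j,\eta_j)$. Realize $Y$ as $(Z,x_{m+1},\dots,x_n)$ plus an independent centered Gaussian with covariance $\operatorname{diag}(1,\dots,1,\lambda_{m+1},\dots,\lambda_n)$. Define

$$U(z)=-\log\Pr(|Y|\le R\mid Z=z).$$

This function is radial, say $U(z)=u(|z|^2/2)$. Formula (4) and Lemma 1, applied to the conditional law of $Y$, give

$$A(z):=u'(|z|^2/2)=\mathbb E_*[e^{-D}\mid Z=z],\qquad u''\ge0.$$

Hence

$$\nabla^2U=A\,I+u''zz^T\succeq A\,I,\qquad \mathbb E_*A(Z)=w. \tag{6}$$

If $\eta=0$, this is already (5). Assume $\eta>0$ and let $J=\{j\le m:\eta_j>0\}$. The coordinates of $Z$ outside $J$ are constant. Given a collision, those in $J$ have density proportional to $e^{-W}$, where

$$W=U+\sum_{j\in J}\frac{(z_j-x_j)^2}{2\eta_j},\qquad \nabla^2W\succeq I/\eta .$$

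*A variational formula.* Differentiating $e^{-V(x)}=\mathbb Ee^{-U(Z)}$ twice gives

$$\tau^T\nabla^2V\tau=\mathbb E_*[\tau^T\nabla^2U\tau]-\operatorname{Var}_*(\tau\cdot\nabla U).$$

All terms are finite, because the derivatives of $e^{-U}$ are bounded and $|\nabla U(z)|\le|z|$. Apply (H) to $h=\tau\cdot\nabla U$, set $\xi_j=0$ for $j\notin J$, and complete the square:

$$\tau^T\nabla^2V\tau=\inf_\xi\mathbb E_*\Big[(\tau-\xi)^T\nabla^2U(\tau-\xi)+\sum_{j\in J}\Big(\frac{\xi_j^2}{\eta_j}+|\nabla\xi_j|^2\Big)\Big].$$

By (BL), $\mathbb E_*|\nabla\xi_j|^2\ge\operatorname{Var}_*\xi_j/\eta$. Together with (6), this bounds the expectation from below by $\sum_{j\le m}S_j$, where

$$S_j=\mathbb E_*[A(\tau_j-\xi_j)^2]+\frac{(\mathbb E_*\xi_j)^2}\eta+\frac{2\operatorname{Var}_*\xi_j}\eta .$$

*Estimating $S_j$.* We have

$$w\tau_j=\mathbb E_*[A(\tau_j-\xi_j)]+w\,\mathbb E_*\xi_j+\operatorname{Cov}_*(A,\xi_j),$$

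so the Cauchy–Schwarz inequality yields

$$w^2\tau_j^2\le S_j\Big(w+\eta w^2+\frac\eta2\operatorname{Var}_*A\Big).$$

Lemmas 2 and 1 give

$$\operatorname{Var}_*A\le\frac\eta\kappa\operatorname{Var}_*e^{-D}\le\frac{\eta}{2\kappa}w(1-w).$$

Therefore

$$\tau_j^2\le S_j\Big(\rho_1+\eta+\frac{\eta^2}{4\kappa}(\rho_1-1)\Big)=S_jL.$$

Summing over $j$ proves (5). ∎

### 2.3 Curvature of the forbidden region

Let $K=\{p\ge\delta\}$ with $0<\delta<p(0)$. By (4) and Proposition 2 with $m=n$, it is a compact convex body with analytic boundary. Its outer unit normal is $\nu=\nabla V/|\nabla V|$. Its second fundamental form $\mathrm{II}$ is the restriction of $\nabla^2V/|\nabla V|$ to $\nu^\perp$. For $2\le m\le n$, define

$$\theta_m=\max\{1,\ \lambda_m/\lambda_1-1\}.$$

**Proposition 3.** *Let $\delta\le1/2$, $x\in\partial K$ and $d>0$. If $x-d\nu(x)\notin\theta_mK$, then at least $m-1$ principal curvatures of $\partial K$ at $x$ exceed $1/d$.*

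In particular, if $\lambda_2\le2\lambda_1$, the nearest center of curvature of each boundary point belongs to $K$.

**Proof.** Let $\kappa=\lambda_m/\lambda_1$ and $\Lambda=\max\{2,\kappa\}=\theta_m+1$. The function $(\kappa+1)^2/\kappa$ increases for $\kappa\ge1$, and $2(\Lambda+1)\le3\Lambda$. Thus

$$\frac{16}9\cdot\frac{(\kappa+1)^2}{4\kappa}\le\frac{4(\Lambda+1)^2}{9\Lambda}\le\Lambda .$$

By Proposition 1, the number $L$ in (5) satisfies

$$L\le\Lambda\lambda_1+\Lambda(\rho_j-\lambda_1)=\Lambda/w_j\qquad\text{for every }j=1,\dots,n.$$

Suppose that $d\le L|\nabla V|$. By (4), the $j$-th coordinate of $x-d\nu$ is $x_j(1-dw_j/|\nabla V|)$, and $0\le dw_j/|\nabla V|\le\Lambda$. This coordinate has absolute value at most $\theta_m|x_j|$. Since $p$ decreases in the absolute value of each coordinate, $x-d\nu\in\theta_mK$, contrary to the hypothesis.

Hence $d>L|\nabla V|$. The subspace $\nu^\perp\cap\operatorname{span}(e_1,\dots,e_m)$ has dimension at least $m-1$. On its unit vectors, Proposition 2 gives $\mathrm{II}\ge1/(L|\nabla V|)>1/d$. The min–max principle completes the proof. ∎

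## 3 Probability Navigation Function with the true covariances

The probability that the robot lies inside the spherical workspace has the same form as $p_i$:

$$p_0(q)=\Pr(|q-q_0+\zeta_0|\le R_0),\qquad \zeta_0\sim\mathcal N(0,\Sigma_0),\quad\Sigma_0\succ0.$$

Let $K_0=\{p_0\ge1-\delta_0\}$, where $0<1-\delta_0<p_0(q_0)$. We call the world *valid* if $K_1,\dots,K_N$ are pairwise disjoint and contained in the interior of $K_0$. The free space is the compact manifold with boundary

$$\mathcal C_{free}=K_0\setminus\bigcup_{i=1}^N\operatorname{int}K_i .$$

A *target* is a point $q_d$ in its interior. Following [7, 8], set

$$\beta_0=p_0-(1-\delta_0),\qquad\beta_i=\delta_i-p_i\quad(i\ge1),\qquad\beta=\prod_{i=0}^N\beta_i,$$

and, for a positive integer $k$,

$$\varphi_k=\frac{\gamma}{(\gamma^k+\beta)^{1/k}},\qquad\gamma(q)=|q-q_d|^2 .$$

The covariances may have different principal axes. For $i\ge1$, let

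$$K_i^{(m)}=q_i+\theta_m(\Sigma_i)(K_i-q_i).$$

These dilated regions only restrict the target. They may overlap, and the robot may enter them. If $\lambda_m(\Sigma_i)\le2\lambda_1(\Sigma_i)$, then $K_i^{(m)}=K_i$ and the restriction is empty.

## 4 When is $\varphi_k$ a navigation function?

**Definition** [8]. A map $\mathcal C_{free}\to[0,1]$ is a *navigation function* if it is analytic, has $q_d$ as its only local minimum, has only nondegenerate critical points, and equals $1$ exactly on the boundary.

We say that $\varphi_k$ has a *trap* if it has a local minimum other than $q_d$ and a nonempty open set of initial points fails to reach $q_d$ under $\dot q=-\nabla\varphi_k$.

**Theorem.** *Consider a valid world with $\delta_1,\dots,\delta_N\le1/2$. Let $2\le m\le n$, and let the target lie outside $K_1^{(m)},\dots,K_N^{(m)}$.*

1. *For all sufficiently large $k$, the Hessian of $\varphi_k$ has at least $m-1$ negative eigenvalues at every critical point other than $q_d$. The target is then the only local minimum. Every trajectory of $\dot q=-\nabla\varphi_k$ starting in $\mathcal C_{free}$ stays there, and almost every one converges to $q_d$.*
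2. *For almost every such target, $\varphi_k$ is a navigation function for all sufficiently large $k$. If $m=n$, this holds for every such target, and there are exactly $N$ saddles.*

*In particular, if $\lambda_2\le2\lambda_1$ for every obstacle, part 1 applies to every target with $m=2$.*

3. *Conversely, fix any $R>0$ and any $\Sigma\succ0$ with $\lambda_2>2\lambda_1$, and let $1<\alpha<\lambda_2/\lambda_1-1$. For every sufficiently small $\delta$, the forbidden region $K$, centered at the origin, admits a point $q_d\in\partial(\alpha K)$ with the following property. In every valid world containing this obstacle in which $q_d$ is a target, $\varphi_k$ has a trap for all sufficiently large $k$.*

The required size of $k$ depends on the world and the target. Worlds as in part 3 exist: take one obstacle and a large workspace.

Proposition 4 treats the target and the boundary. Proposition 5 describes the other critical points for large $k$, and Proposition 6 gives a sufficient condition for a trap.

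**Proposition 4.** *In a valid world, $\varphi_k$ is analytic on $\mathcal C_{free}$, takes values in $[0,1]$, and equals $1$ exactly on the boundary. There $-\nabla\varphi_k$ points strictly inward. The target is a nondegenerate minimum.*

**Proof.** On $\mathcal C_{free}$ we have $\gamma^k+\beta>0$ and $\beta\ge0$, and $\beta$ vanishes exactly on the boundary. At a boundary point exactly one $\beta_i$ vanishes, and its gradient is nonzero by (4). Thus $-\nabla\varphi_k=\nabla\beta/(k\gamma^k)$ points strictly inward. Finally, $\varphi_k(q_d)=0$ and $\nabla^2\varphi_k(q_d)=2\beta(q_d)^{-1/k}I$. ∎

**Proposition 5.** *In a valid world, let $y_k\ne q_d$ be critical points of $\varphi_k$ that converge to $x$ along a sequence $k\to\infty$. Then $x\in\partial K_i$ for some $i\ge1$, and $q_d=x-d\nu(x)$ with $d>0$. For large $k$ in the sequence:*

- *if $l$ principal curvatures at $x$ exceed $1/d$, then $\nabla^2\varphi_k(y_k)$ has at least $l$ negative eigenvalues and at least one positive eigenvalue;*
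- *if no principal curvature equals $1/d$, then $y_k$ is nondegenerate.*

**Proof.** In the interior, away from $q_d$, we have $\varphi_k=(1+e^{-2k\Psi_k})^{-1/k}$, where

$$\Psi_k=\log|q-q_d|-\frac1{2k}\sum_{i=0}^N\log\beta_i .$$

So $\varphi_k$ and $\Psi_k$ have the same critical points there, with Hessians of the same inertia. At $y_k$,

$$\frac{y_k-q_d}{|y_k-q_d|^2}=\frac1{2k}\sum_{i=0}^N\frac{\nabla\beta_i}{\beta_i}.$$

The norm of the left side is bounded away from zero. Hence $\beta_i(x)=0$ for some $i$, which is unique by validity, and the other terms on the right tend to zero. Put $d=|x-q_d|$ and $\nu_k=\nabla\beta_i(y_k)/|\nabla\beta_i(y_k)|$. Then

$$\nu_k\to\nu=\frac{x-q_d}d,\qquad \frac{|\nabla\beta_i(y_k)|}{2k\beta_i(y_k)}\to\frac1d .$$

If $i=0$, then $\nu$ is the inner normal of the convex body $K_0$. Since $q_d$ is interior, $\nu\cdot(x-q_d)<0$, a contradiction. Thus $i\ge1$ and $\nu$ is the outer normal of $K_i$.

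Differentiating again gives $\nabla^2\Psi_k(y_k)=H_k+t_k\nu_k\nu_k^T$, where

$$t_k=\frac{|\nabla\beta_i(y_k)|^2}{2k\beta_i(y_k)^2}\to\infty,\qquad H_k\to\frac{I-2\nu\nu^T}{d^2}-\frac{\nabla^2\beta_i(x)}{d\,|\nabla\beta_i(x)|}.$$

The diagonal entry in the direction $\nu_k$ tends to $+\infty$. Its Schur complement tends to $d^{-2}(I-d\,\mathrm{II})$ on $\nu^\perp$. Both assertions follow. ∎

**Proposition 6.** *In a valid world, let $x\in\partial K_i$ with $i\ge1$, and let $q_d=x-d\nu(x)$, $d>0$, be a target. If every principal curvature at $x$ is less than $1/d$, then $\varphi_k$ has a trap for all sufficiently large $k$.*

**Proof.** Free points near $x$ have the form $x+v+h\nu$, with $v\perp\nu$ and $h\ge-\frac12\mathrm{II}(v,v)+o(|v|^2)$. At such points $\gamma\ge d^2+|v|^2+2dh$. So $x$ is a strict local minimum of $\gamma$ on $\mathcal C_{free}$.

Choose a small closed ball $\mathcal B$ about $x$, not containing $q_d$, such that $\gamma\ge c>d^2$ on $\mathcal C_{free}\cap\partial\mathcal B$. Choose $y$ in the interior of $\mathcal C_{free}\cap\mathcal B$ with $\gamma(y)<c$. For large $k$,

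$$\frac{\gamma(y)^k}{\beta(y)}<\frac{c^k}{\max_{\mathcal C_{free}}\beta}.$$

Then $\varphi_k(y)$ is less than the minimum of $\varphi_k$ on the boundary of $\mathcal C_{free}\cap\mathcal B$. This set therefore contains an interior local minimum, and trajectories starting near $y$ never leave it. ∎

**Proof of the Theorem.**

*Part 1.* Suppose the assertion about eigenvalues fails for arbitrarily large $k$. Take a convergent sequence of offending critical points. Its limit $x$ is described by Proposition 5. Since $q_d\notin K_i^{(m)}$, Proposition 3 shows that at least $m-1$ curvatures at $x$ exceed $1/d$. Proposition 5 now gives a contradiction.

Fix a large $k$. By Proposition 4, $\mathcal C_{free}$ is forward invariant. Every bounded trajectory of an analytic gradient flow converges to a single critical point [10].

At a critical point other than $q_d$, the linearized flow has an unstable direction. By the center-stable manifold theorem [16, Theorem III.7], this point has a neighborhood in which the trajectories that never leave lie in a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover these critical points. The initial points that do not converge to $q_d$ lie in the preimages of these submanifolds under the integer-time maps of the flow. Those maps are local diffeomorphisms, so the preimages form a null set.

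*Part 2.* Consider the map $\partial K_i\times(0,\infty)\to\mathbb R^n$ given by $(x,d)\mapsto x-d\nu(x)$. Its Jacobian is $\pm\det(I-d\,\mathrm{II})$. By Sard's theorem, almost every target is a regular value of all $N$ of these maps. For such a target, no curvature in Proposition 5 equals $1/d$. The subsequence argument of part 1 shows that all critical points are nondegenerate for large $k$.

If $m=n$, all the curvatures in question exceed $1/d$, so no target needs to be excluded. Every critical point other than $q_d$ then has index $n-1$. If there are $N'$ of them, Morse's formula gives

$$1+(-1)^{n-1}N'=\chi(\mathcal C_{free})=1+(-1)^{n-1}N,$$

so $N'=N$.

*Part 3.* Let $x=\ell e_1\in\partial K$ with $\ell>0$. Since $p$ is everywhere positive, $\ell\to\infty$ as $\delta\to0$. Differentiating the Gaussian density gives

$$|\nabla V(x)|=\frac{\ell-\mathbb E_*Y_1}{\lambda_1}\ge\frac{\ell-R}{\lambda_1}.$$

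By (4), the Hessian of $V$ on $e_1^\perp$ is $\operatorname{diag}(w_2,\dots,w_n)\preceq I/\lambda_2$. For $\ell>R$, every principal radius of curvature at $x$ is therefore at least $(\lambda_2/\lambda_1)(\ell-R)$.

Take $q_d=-\alpha\ell e_1$, so that $d=(1+\alpha)\ell$. Because $1+\alpha<\lambda_2/\lambda_1$, all these radii exceed $d$ when $\delta$ is small. Proposition 6 applies. ∎

## 5 Some examples

**Elongated and flattened errors.** In $\mathbb R^3$, the covariance $\sigma^2\operatorname{diag}(1,1,10^6)$ satisfies $\lambda_2\le2\lambda_1$. In any valid world of such obstacles, with levels at most $1/2$, every target is reached from almost everywhere for large $k$. The much better conditioned covariance $\sigma^2\operatorname{diag}(1,3,3)$ produces traps for some targets at small levels. Thus, beyond the plane, the condition number does not decide the question.

**Arbitrarily small noise can create a trap.** Let $n=2$ and $\delta\le1/2$. Define $c$ by $2\Phi(c)-1=\delta$, where $\Phi$ is the standard normal distribution function. Then $c<0.68$, so $c^{-2}>2$. Fix $\lambda_2=\sigma^2$ with $0<\sigma c<R$, and let $\lambda_1\to0$. On the strip $|x_1|<R$, the function $p$ converges locally in $C^2$ to

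$$\bar p(x)=\Phi\Big(\frac{h-x_2}\sigma\Big)+\Phi\Big(\frac{h+x_2}\sigma\Big)-1,\qquad h=\sqrt{R^2-x_1^2}.$$

The curve $\bar p=\delta$ meets the positive first axis at $\ell=\sqrt{R^2-\sigma^2c^2}$. At that point

$$\partial_1\bar p=-\frac{2\ell\,\Phi'(c)}{\sigma^2c},\qquad\partial_2^2\bar p=-\frac{2c\,\Phi'(c)}{\sigma^2},$$

so the radius of curvature is $\ell/c^2$. Fix $1<\alpha<c^{-2}-1$. By Proposition 6, for sufficiently small $\lambda_1$ the target $-\alpha\ell e_1$ gives a trap for all large $k$, however small $\sigma/R$ is. For $\delta=0.1$, one may take $\alpha=62$.

**Some upper bound on the level is necessary.** Let $n=2$ and take any $\lambda_1<\lambda_2$. At $x=0$, formula (9) of the Appendix gives

$$\frac{w_2}{w_1}=\frac{\lambda_1}{\lambda_2}\cdot\frac{1+T}{1-T},$$

where $T\to1$ as $R\to\infty$. Fix $R$ so that this ratio exceeds $2$, and take $\delta$ slightly below $p(0)$. The boundary point $\ell e_2$ is then close to the origin, and its radius of curvature is $\ell w_2/w_1>2\ell$. A target just beyond $-\ell e_2$ gives a trap by Proposition 6.

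**Repairing a covariance.** Suppose $\lambda_2>2\lambda_1$ and $\delta\le1/2$. Raise only $\lambda_1$, to $\lambda_2/2$, and call the resulting collision probability $\tilde p$. Comparing the two Gaussian densities gives

$$p\le\sqrt{\lambda_2/(2\lambda_1)}\;\tilde p .$$

With the level $\tilde\delta=\delta\sqrt{2\lambda_1/\lambda_2}$, the true collision probability is therefore at most $\delta$ throughout the new free space. If each offending obstacle is repaired in this way and the enlarged regions form a valid world, part 1 of the Theorem applies to every target in it.

## 6 Summary

For balls with Gaussian position errors, in valid worlds with permitted probabilities at most $1/2$, the condition $\lambda_2\le2\lambda_1$ rules out traps for every target once $k$ is large. When the condition fails, traps occur at all sufficiently small levels. They are avoided by keeping the target outside the forbidden regions dilated by $\lambda_2/\lambda_1-1$, and no smaller factor works at all levels.

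The proof does not give an explicit value of $k$. We also do not claim that $1/2$ is the largest admissible bound on the level, although the bound cannot be removed.

## Appendix

We prove the estimates used in Section 2, keeping its notation.

**Lemma 1.** *The function $V$ is convex in each $s_j$ separately. Moreover, if $w=\mathbb E_*e^{-D}$, then $\operatorname{Var}_*e^{-D}\le w(1-w)/2$.*

**Proof.** By (P), $F$ is log-concave. Hence $F(r)F(r-t-t')\le F(r-t)F(r-t')$ for $t,t'\ge0$. Averaging with $t=a\mathcal E$ and $t'=b\mathcal E'$ gives

$$FF_{a,b}\le F_aF_b. \tag{7}$$

By (3),

$$\partial_{s_j}^2V=\frac{F_{\lambda_j}^2-FF_{\lambda_j,\lambda_j}}{\lambda_j^2F^2}\ge0 .$$

Next put $v=\mathbb E_*e^{-2D}$. Since $F_{1,1/2}=2F_1-F_{1/2}$, formulas (1) and (7) give $1-2w+v\le(1-w)(1-v)$, that is, $v\le w/(2-w)$. Therefore

$$v-w^2\le\frac{w(1-w)^2}{2-w}\le\frac{w(1-w)}2 .\qquad∎$$

**Lemma 2.** *In the setting of the proof of Proposition 2, with $\lambda_1=1$ and $\eta>0$,*

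$$\operatorname{Var}_*A\le\frac\eta\kappa\operatorname{Var}_*e^{-D}.$$

**Proof.** Given $Y$, the variables $Z_j$, $j\in J$, are independent Gaussians with means $x_j+(\eta_j/\lambda_j)(Y_j-x_j)$ and variances $\eta_j/\lambda_j$. Conditioning on a collision does not change this, because that event depends only on $Y$.

Let $B(Y)=\mathbb E[A(Z)\mid Y]$. The function $A$ is bounded, so we may differentiate the conditional density. This gives $\partial_jB=\operatorname{Cov}(A,Z_j\mid Y)$ for $j\in J$, and $\partial_jB=0$ otherwise. By Bessel's inequality,

$$\operatorname{Var}(A\mid Y)\ge\sum_{j\in J}\frac{\lambda_j}{\eta_j}(\partial_jB)^2 .$$

Apply (BL) to the Gaussian restricted to the ball:

$$\operatorname{Var}_*B\le\sum_{j\in J}\lambda_j\mathbb E_*(\partial_jB)^2\le\eta\,\mathbb E_*\operatorname{Var}(A\mid Y)=\eta(\operatorname{Var}_*A-\operatorname{Var}_*B).$$

Thus $\operatorname{Var}_*B\le(\eta/\kappa)\operatorname{Var}_*A$. Since $A=\mathbb E_*[e^{-D}\mid Z]$ and $D$ is a function of $Y$,

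$$\operatorname{Var}_*A=\operatorname{Cov}_*(A,e^{-D})=\operatorname{Cov}_*(B,e^{-D})\le\Big(\frac\eta\kappa\operatorname{Var}_*A\cdot\operatorname{Var}_*e^{-D}\Big)^{1/2}.$$

This proves the lemma. ∎

**Lemma 3.** *Let $z>0$ and $T=I_1(z)/I_0(z)$, where $I_0,I_1$ are modified Bessel functions. Then*

$$2z(1-T)+\frac85\cdot\frac{1-T}{1+T}\le\frac{16}9 .$$

**Proof.** We have $0<T<1$, and Amos's bound ([1]; also [15, Theorem 4]) states that

$$T\ge\frac z{\frac12+\sqrt{z^2+\frac94}} .$$

Thus $(z/T-\frac12)^2\le z^2+\frac94$. With $y=z(1-T^2)$, this becomes $y^2-Ty-2T^2(1-T^2)\le0$. Hence

$$y\le\frac T2\Big(1+\sqrt{9-8T^2}\Big)\le2T-\frac23T^3 .$$

The desired inequality is equivalent to $45y\le4+76T$, so it suffices to show that $7T-15T^3\le2$. The maximum of the left side over $T\ge0$ is $\frac{14}3\sqrt{7/45}<2$. ∎

**Lemma 4.** *In every dimension, if $F(r)\le1/2$, then $f_{\lambda_j}(r)\le\frac{16}9f(r)$ for every $j$.*

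**Proof.** Rescale so that the largest eigenvalue is $1$. Write $g=f_1$ for the density of $Q+\mathcal E$, and put $X=g(r)/f(r)$.

We shall twice decompose $Q$ in law as $Q^0+Q'$, with independent nonnegative summands. A superscript $0$ refers to $Q^0$. Let $\langle\cdot\rangle$ denote averaging over $t=r-Q'>0$ with weight $f^0(t)/f(r)$. By the convolution formula this is a probability average, and

$$\frac Ff=\Big\langle\frac{F^0(t)}{f^0(t)}\Big\rangle,\qquad\frac{f_a}f=\Big\langle\frac{f_a^0(t)}{f^0(t)}\Big\rangle . \tag{8}$$

These statements hold for almost every $r$. That is enough, since $F$, $f$ and $f_a$ are continuous and positive on $(0,\infty)$.

*Step 1: $X<8/5$.* We may assume $X>1$. We have

$$g(t)=e^{-t}\,\mathbb E[e^Q\mathbf 1_{Q\le t}].$$

Since $\Sigma^{-1}\succeq I$, the product of $e^{|y|^2/2}$ and the density of $Y$ is log-concave. By (P), $g$ is log-concave. Also $g'=f-g$, so $g'(r)/g(r)=-(X-1)/X$. Bounding $\log g$ by its tangent at $r$ and using (1),

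$$F(r)\le1-F(r)=\int_r^\infty g(t)\,dt-g(r)\le\frac{g(r)}{X-1}.$$

By (2), we may take $Q^0=G_{1/2}$. Then $g^0(t)/f^0(t)=2t$, and the power series of the incomplete gamma function gives

$$\frac{F^0(t)}{f^0(t)}=\sum_{l\ge1}\frac{(2t)^l}{(2l-1)!!}\ge2t+\frac{(2t)^2}3+\frac{(2t)^3}{15}.$$

By (8) and Jensen's inequality, $F/f\ge X+X^2/3+X^3/15$. Combining the two bounds on $F$,

$$(X-1)\Big(1+\frac X3+\frac{X^2}{15}\Big)\le1 .$$

The left side increases for $X\ge1$ and equals $639/625$ at $X=8/5$. Hence $X<8/5$. This also proves the lemma when $\lambda_j=1$.

*Step 2: $\lambda:=\lambda_j<1$.* By (2), we may now take $Q^0=v_1+v_2$, where $v_1\sim\lambda G_{1/2}$ and $v_2\sim G_{1/2}$ are independent. Adding $\lambda\mathcal E$ to $v_1$ multiplies its density by $2v_1/\lambda$. Adding $\mathcal E$ to $v_2$ multiplies its density by $2v_2$.

Given $Q^0=t$, write $v_1=t\sin^2\omega$ and $v_2=t\cos^2\omega$. The angle $\omega\in(0,\pi/2)$ has density proportional to $e^{z\cos2\omega}$, where $z=t(1-\lambda)/(2\lambda)$. The conditional mean of $\cos2\omega$ is therefore $T=I_1(z)/I_0(z)$, and

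$$a(t):=\frac{f_\lambda^0(t)}{f^0(t)}=\frac{t(1-T)}\lambda,\qquad b(t):=\frac{g^0(t)}{f^0(t)}=t(1+T). \tag{9}$$

In these terms Lemma 3 reads $(1-\lambda)a+\frac85\lambda a/b\le\frac{16}9$. Equivalently,

$$a\le H(b),\qquad H(b)=\frac{16}9\cdot\frac b{(1-\lambda)b+\frac85\lambda}.$$

The function $H$ is increasing and concave on $(0,\infty)$. By (8), Jensen's inequality and Step 1,

$$\frac{f_\lambda}f=\langle a\rangle\le H(\langle b\rangle)=H(X)\le H(8/5)=\frac{16}9 .\qquad∎$$
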